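# On the localization of the principal eigenvectors of random Markov matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when i.i.d. positive edge weights can trap a non-reversible random walk on the complete digraph, so that its invariant distribution concentrates on a bounded number of vertices. For the discrete-time walk, we show that no regularly varying tail of positive index does this, in contrast with the reversible case. Among the tails $\exp(-c(\log x)^\tau)$, the threshold is $\tau=1/2$. For $\tau>1/2$, the largest stationary probability is $n^{-1+o(1)}$. For $\tau<1/2$, the invariant distribution is asymptotically uniform on one short cycle. For $\tau=1/2$, the probability of localization converges to an explicit number in $(0,1)$. The last two statements follow from a limit theorem that holds under a regularity condition on the top quantiles of the weights. This theorem also covers Fréchet weights with tail index of order $1/\log n$. For those weights, we further determine the exponent of the largest stationary probability of the continuous-time walk, which can be delocalized while its jump chain is localized.

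## 1. Introduction and main results

**Background.** Place i.i.d. weights $X_{i,j}>0$ on the edges of the complete digraph on $[n]$, loops included. They define a Markov kernel, a Markov generator, and the jump kernel of that generator:
$$
P_{i,j}=\frac{X_{i,j}}{\sum_k X_{i,k}},\qquad Q_{i,j}=X_{i,j}-\mathbf 1_{i=j}\sum_kX_{i,k},\qquad \widehat Q_{i,j}=\frac{\mathbf 1_{i\ne j}\,X_{i,j}}{\sum_{k\ne i}X_{i,k}}.
$$
Calvert, den Hollander, and Randall [7] proved that, if the weights have a finite second moment, then the invariant distributions $\pi_P$, $\pi_Q$, and $\pi_{\widehat Q}$ approach the uniform distribution $u$ in total variation. Under a stronger moment condition, they showed that additional vertex weights can localize $\pi_Q$. Their simulations with the Fréchet weights $Y^{-1/\alpha}$, $Y\sim\mathrm{Exp}(1)$, show that $\pi_P$ is far from uniform when $\alpha$ is small [7, Figure 2c].

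When the weights are symmetric and have tail index $\alpha\in(0,1)$, the distribution $\pi_P$ localizes on the heaviest edges [2, Theorem 1.8]. For non-symmetric weights with such tails, the limiting spectrum is known [3]. Bordenave, Caputo, and Salez [4] proved cutoff in this setting, and approximated $\pi_P$ in total variation by the law of a short walk. For slowly varying tails, Heiny and Louvaris [12] found the limiting spectrum of the analogous $\ell^2$-normalized matrix. These works do not determine the largest entry of $\pi_P$.

**Goal.** A distribution can be far from uniform without being localized. We therefore ask: *can the edge weights alone trap the non-reversible walk, and how heavy must they be to do so?* For the discrete-time walks, we locate the critical scale and compute the probability of localization throughout the critical window.

**Model.** The law of the weights may depend on $n$. Write $X_{i,j}=h_n(t_{i,j}/n)$, where $h_n:(0,1)\to(0,\infty)$ is non-increasing and the $t_{i,j}$ are i.i.d. uniform on $(0,n)$. The spread of the largest weights in a row is measured by
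$$
\Delta_n(s,t)=\log\frac{h_n(s/n)}{h_n(t/n)},\qquad 0<s<t<n .
$$
A *cycle* is a simple directed cycle, possibly a loop, and we use the same letter for its vertex set. Let $P(C)$ be the product of the entries of $P$ along the cycle $C$. We call $C$ a *trap* if $P(C)>1/2$. Every edge of a trap has probability greater than $1/2$, so distinct traps are disjoint. Let $S$ be their union.

We write "w.h.p." for "with probability tending to one", $\Rightarrow$ for convergence in law, and $O_{\mathbf P}(b_n)$ for $b_n$ times a tight sequence.

**Main results.** The first result rules out localization for all power laws, and for some much heavier tails.

**Theorem 1.1.** *Let $1\le b_n\le(\log n)^{O(1)}$, and suppose that $\Delta_n(s,t)=O(b_n)$ for all fixed $0<s<t$. Then*
$$
n\|\pi\|_\infty\le(\log n)^{O(1)}\,e^{O_{\mathbf P}(b_n)},\qquad \pi\in\{\pi_P,\pi_{\widehat Q}\}.
$$

For a fixed law whose tail is regularly varying with index $\alpha>0$, we can take $b_n=1$. Then $\|\pi\|_\infty\le(\log n)^{O(1)}/n$ w.h.p., however small $\alpha$ is. Bounds of this form are known for directed configuration models with bounded degrees [8].

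The second result concerns spreads of order $\log n$ or larger. We assume that there is a sequence $\beta_n\le(\log n)^{O(1)}$ such that
$$
\frac{\beta_n}{\log n}\to\lambda\in(0,\infty],\qquad
\frac{\Delta_n(s,t)}{\beta_n\log(t/s)}\to1\ \text{ uniformly in }\ (\log n)^{-2}\le s<t\le(\log n)^2. \tag{R}
$$
To describe the limit, define
$$
\operatorname{Ein}(t)=\int_0^t\frac{1-e^{-s}}s\,ds,\qquad a_k=k\int_0^\infty e^{-k(t+\operatorname{Ein}(t))}\,dt .
$$
Since $0\le\operatorname{Ein}(t)\le t$, we have $\frac12\le a_k\le1$. Consider the Poisson process on $\mathbb N\times(0,\infty)$ with intensity $a_ke^{-kx}\,dx$ on $\{k\}\times(0,\infty)$. It has infinitely many points, but finitely many above any positive height. Let $(\kappa,M)$ be its highest point.

**Theorem 1.2.** *Assume* (R), *and let $\pi=\pi_P$.*

*(a) The largest stationary probability satisfies*
$$
\|\pi\|_\infty\Rightarrow\frac{\mathbf 1\{\lambda M>1\}}{\kappa},\qquad \frac{\log(n\|\pi\|_\infty)}{\log n}\Rightarrow\min\{1,\lambda M\}.
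$$
*In particular, the limiting probability of localization is*
$$
p(\lambda)=\mathbf P(\lambda M>1)=1-\exp\Big(-\sum_{k\ge1}\frac{a_k}k\,e^{-k/\lambda}\Big).
$$

*(b) There is a random cycle $C_*$ such that $\min\{\|\pi\|_\infty,\|\pi-u_{C_*}\|_{\mathrm{TV}}\}\to0$ in probability, where $u_{C_*}$ is the uniform distribution on $C_*$.*

*(c) For every fixed $r$, with $Y_1,\dots,Y_r$ independent $\mathrm{Exp}(1)$ variables,*
$$
\Big(\frac1{\beta_n}\log\frac{\pi(S^c)}{n\,\pi(i)}\Big)_{i\le r}\Rightarrow\big(\operatorname{Ein}(Y_i)\big)_{i\le r}.
$$

*The same statements hold for $\pi=\pi_{\widehat Q}$, with $k=1$ omitted from the Poisson process and from the sum.*

Condition (R) is checked by differentiating $\log h_n(e^{-y})$ in $y$. The following families satisfy it whenever the indicated $\beta_n$ has the required growth.

| Weights | $\beta_n$ | Critical scale |
|---|---|---|
| $Y^{-1/\alpha}$ with $Y\sim\mathrm{Exp}(1)$ | $1/\alpha$ | $\alpha\asymp1/\log n$ |
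| $e^{\sigma G}$ with $G$ standard normal | $\sigma/\sqrt{2\log n}$ | $\sigma\asymp(\log n)^{3/2}$ |
| tail $\exp(-c(\log x)^\tau)$ | $\tau^{-1}c^{-1/\tau}(\log n)^{1/\tau-1}$ | $\tau=1/2$ |

The log-normal scale lies far beyond the spectral transition at $\sigma\asymp\sqrt{\log n}$ studied in [13]. For the last family, Theorems 1.1 and 1.2 give a threshold among laws that do not depend on $n$.

**Corollary 1.3.** *Let $\mathbf P(X_{1,1}>x)=\exp(-c(\log x)^\tau)$ for $x\ge1$, where $c,\tau>0$. If $\tau>\frac12$, then $\|\pi_P\|_\infty=n^{-1+o(1)}$ w.h.p. If $\tau=\frac12$, then $\pi_P$ localizes with limiting probability $p(2/c^2)\in(0,1)$. If $\tau<\frac12$, then $\|\pi_P\|_\infty\Rightarrow1/\kappa$.*

There is thus no critical value of $\lambda$. As $\lambda\to0$, we have $p(\lambda)\sim a_1e^{-1/\lambda}$. The integrand of $a_1$ is the derivative of $te^{-\operatorname{Ein}(t)}$, so $a_1=e^{-\gamma_{\mathrm E}}$, where $\gamma_{\mathrm E}$ is Euler's constant.

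The mechanism behind Theorem 1.2 is as follows. The heaviest edges out of the vertices form a uniform random mapping, which has about $\mathrm{Poisson}(1/k)$ cycles of length $k$. The walk leaves such a cycle at rate $e^{-\beta_nH}$, where $H$ is exponential with rate $k$. It enters the cycle at rate $n^{-1}e^{-\beta_nD}$, where $D$ is the cost of the cheapest infinite path in a random forest. The cycle captures the walk when $\beta_n(H-D)>\log n$. For fixed $n$, such comparisons belong to Freidlin–Wentzell theory [11, Chapter 6]. That theory neglects the number of spanning trees, which is here much larger than $e^{\beta_n}$, so we need a different argument.

The last result shows that the continuous-time walk behaves differently.

**Theorem 1.4.** *Let the weights be distributed as $Y^{-\beta_n}$, where $Y\sim\mathrm{Exp}(1)$ and $\beta_n/\log n\to\lambda\in(0,\infty)$. Then, in probability,*
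$$
-\frac{\log\|\pi_Q\|_\infty}{\log n}\to\begin{cases}1-\lambda+\lambda\log\lambda,&\lambda<1,\\0,&\lambda\ge1.\end{cases}
$$

This transition is of the kind found in the random energy model [10], and it is driven by the exit rates. For $\lambda<1$, with probability bounded away from zero, the walk makes almost all of its jumps inside one short cycle but spends almost none of its time there.

**Open problems.** In Theorem 1.4, do the ranked entries of $\pi_Q$ have a Poisson–Dirichlet limit when $\lambda>1$? We prove only that the exponent vanishes. Can the restriction $\beta_n\le(\log n)^{O(1)}$ be removed from Theorem 1.2?

**Organization.** Section 2 shows, for general kernels with exchangeable rows, that the invariant distribution is spread out away from the traps. Sections 3, 4, and 5 prove Theorems 1.1, 1.2, and 1.4, respectively.

## 2. Estimates for kernels with exchangeable rows

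In this section, $P$ is any random kernel whose rows are i.i.d. exchangeable vectors with positive entries. Put
$$
\gamma=1-\mathbf E\sum_jP_{1,j}^2,\qquad \ell=\big\lceil\max\{\log n,1/\gamma\}\big\rceil,\qquad T=\ell^{20}.
$$
We assume that $\ell\le(\log n)^{O(1)}$ and that $n$ is large. The powers of $\ell$ are not optimized.

There are at most $n^k/k$ cycles of length $k$, and each has $\mathbf EP(C)=n^{-k}$ and $\mathbf EP(C)^2=(1-\gamma)^kn^{-k}$. Moreover, $\mathbf P(C\text{ is a trap})\le4\,\mathbf EP(C)^2$. Hence
$$
\sum_C\mathbf EP(C)^2\le\log\ell,\qquad \mathbf E|S|\le4\ell,\qquad \sum_{\mathcal C}\mathbf P(\text{all cycles in }\mathcal C\text{ are traps})\le\ell^4, \tag{2.1}
$$
where the last sum runs over families of disjoint cycles.

The first lemma uses the method of running several walks in one environment, as in [4].

**Lemma 2.1.** *W.h.p., for every $j$, the walk with kernel $P$ and initial law $u$ visits $j$ by time $T$ with probability at most $\ell^{42}/n$.*

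*Proof.* The $\ell$-th moment of this probability is the chance that $\ell$ independent walks in the same random environment all visit $j$. Generate the walks one after another. A row that has not yet been used is independent of the past and has mean $u$. Each walk therefore has uniformly distributed positions until it first lands on $j$ or on a previously visited vertex.

There are at most $\ell(T+1)$ such vertices, so the moment is at most $(\ell(T+1)^2/n)^\ell$. By Markov's inequality, the claim fails for a given $j$ with probability at most $(2/\ell)^\ell\le n^{-2}$. ∎

The next lemma shows that traps are the only obstruction to fast relaxation. Its use of orthogonal minors in the reverse characteristic polynomial follows Bordenave, Chafaï, and García-Zelada [5].

**Lemma 2.2.** *With probability $1-O(\ell^{-5})$, either $P$ has a trap, or*
$$
\|v\|_1\le\ell^{18}\,\|v(I-P)\|_1\quad\text{for every row vector }v\text{ with zero sum.} \tag{2.2}
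$$

*Proof.* Let $B=P-\mathbf 1u$, and let $\|\cdot\|$ denote the maximum absolute row sum. Since $vP=vB$ when $v$ has zero sum, it suffices to show that $\|(I-B)^{-1}\|\le\ell^{18}$. Write
$$
Z(z)=\det(I-zB)=\sum_kc_kz^k,\qquad \operatorname{adj}(I-zB)=\sum_kA_kz^k .
$$
Because $B\mathbf 1=0$, we have $I-zP=(I-zB)(I-z\mathbf 1u)$ and $B^t=BP^{t-1}$. Thus $\det(I-zP)=(1-z)Z(z)$ and $\|B^t\|\le2$.

*Step 1: the adjugate.* The rows of $B$ are i.i.d. and centered. A $k\times k$ minor of $B$ therefore has second moment $k!\det\Sigma$, where $\Sigma$ is the covariance matrix of $k$ entries of a row. By Hadamard's inequality, this is at most $k!\,(1-\gamma)^kn^{-k}$. Minors with different row sets are orthogonal.

By multilinearity in the rows, $c_k$ and each entry of $A_k$ are signed sums of $k\times k$ minors with distinct row sets. Each thus has second moment at most $(1-\gamma)^k\le e^{-k/\ell}$. Markov's inequality gives, with probability $1-O(\ell^{-5})$,
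$$
\sum_k(k+1)|c_k|\le\ell^7,\qquad\sum_{k>\ell^3}\|A_k\|\le1. \tag{2.3}
$$
Since $A_k=\sum_{t\le k}c_{k-t}B^t$, it follows that $\|\operatorname{adj}(I-B)\|\le3\ell^{10}$.

*Step 2: closed walks.* Let $N=\ell^{18}$. Let $W$ be the total $P$-weight of the closed walks of length at most $2N$ whose edge set is not a single cycle. Such a walk has more distinct edges than vertices. Hence, at least twice, it takes an unused edge to a vertex that it has already visited.

Under the law averaged over $P$, and given the past, all unused edges out of the current vertex are equally likely. Each step is therefore of this kind with conditional probability at most $2N/(n-2N)$. Summing over the starting point, the length, and the two steps gives $\mathbf EW=O(N^5/n)$. We may thus assume that $W\le1/8$.

*Step 3: the determinant.* Put $\delta=\ell^{-16}$, $z=1-\delta$, $x_C=z^{|C|}P(C)$, and $y_C=x_C+2x_C^2$. Let $\Pi=\prod_{|C|\le N}(1+y_C)$, and let $\Xi$ be the part of its expansion indexed by families of disjoint cycles. Independence of the rows and (2.1) give
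$$
\mathbf E\,\Xi\le\exp\Big(\sum_C\mathbf Ey_C\Big)\le\ell^2/\delta,
$$
so we may assume that $\Xi\le\ell^7/\delta$.

Suppose that there is no trap. Then $y_C\le2P(C)$ and $(1-x_C)^{-1}\le1+y_C$. Two distinct intersecting cycles concatenate to a walk counted by $W$, and this walk determines the pair. Therefore $\Pi-\Xi\le4W\,\Pi$, and so $\Pi\le2\,\Xi$.

In the series $-\log\det(I-zP)=\sum_kz^k\operatorname{tr}(P^k)/k$, the terms with $k>N$ contribute at most $ne^{-\ell^2}/\delta=o(1)$. The walks that wind around a single cycle $C$ contribute at most $-\log(1-x_C)$. Hence
$$
\det(I-zP)^{-1}\le e^{W+o(1)}\,\Pi\le4\ell^7/\delta,
$$
which means that $Z(z)\ge\ell^{-7}/4$. By (2.3), $|Z(1)-Z(z)|\le\delta\ell^7=\ell^{-9}$. Thus $Z(1)\ge\ell^{-7}/5$, and $\|(I-B)^{-1}\|\le15\ell^{17}$. ∎

We now allow traps. Normalize the invariant distribution by its mass outside $S$:
$$
\mu=\frac{\pi_P}{\pi_P(S^c)},\qquad\nu=\mu\mathbf 1_{S^c}.
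$$
For $A\subseteq[n]$, let $P(i,A)=\sum_{j\in A}P_{i,j}$. By stationarity, the flows into and out of $A$ have a common value
$$
\phi(A)=\sum_{j\notin A}\mu(j)P(j,A)=\sum_{i\in A}\mu(i)P(i,A^c).
$$
We compare $\nu$ with
$$
\rho=uf(P),\qquad f(x)=\Big(\ell^{-19}\sum_{0\le t<\ell^{19}}x^t\Big)^\ell,
$$
which is a deterministic convex combination of the distributions $uP^t$ with $t<T$.

**Proposition 2.3.** *The following hold w.h.p.*

*(a) $|S|\le\ell^2$.*

*(b) $\|\nu-\rho\|_1\le\ell^{63}/n$ and $\|\nu\|_\infty\le\ell^{63}/n$.*

*(c) Every trap $C$ satisfies $\phi(C)\le\ell^{63}/n$ and*
$$
\tfrac14\phi(C)\le\frac{\mu(C)}{|C|}\,(1-P(C))\le4\phi(C).
$$

The idea is to destroy the traps by resampling their rows, and then to compare the two invariant distributions. General bounds for perturbations of a few rows appear in [9].

*Proof.* Part (a) follows from (2.1).

*Step 1: resampling.* For $A\subseteq[n]$, let $P^A$ be obtained from $P$ by taking the rows in $A$ from an independent copy. Put $\widetilde P=P^S$. For $i\in S$, let $\epsilon_i=1-\max_jP_{i,j}$, and let $e_i$ be row $i$ of $P$ conditioned on $S^c$. We claim that, w.h.p.,
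$$
\widetilde P\text{ satisfies (2.2)},\qquad \sum_{i\in S}\sum_{s=1}^T(e_i\widetilde P^s)(S)\le\tfrac12,\qquad P(i,S^c)\ge\tfrac12\epsilon_i\ \text{ for all }i\in S. \tag{2.4}
$$

Fix a family $\mathcal C$ of disjoint cycles whose union $A$ has size at most $\ell^2$, and condition on all of them being traps. This event involves only the rows in $A$. Hence $P^A$ has the original law of $P$ and is independent of those rows. Defining $e_i$ with $A$ in place of $S$, we have the following bounds.

- The probability that $P^A$ has a trap meeting $A$ is at most $4\ell|A|/n$, by (2.1).
- The probability that $P^A$ has no trap and violates (2.2) is $O(\ell^{-5})$, by Lemma 2.2.
- By symmetry, each off-diagonal entry of $(P^A)^s$ has mean at most $1/(n-1)$. The double sum in (2.4) therefore has mean at most $T|A|^2/(n-1)$.
- For $i\in A$, the entries of row $i$ other than the largest are exchangeable. The last condition in (2.4) therefore fails with probability at most $2|A|^2/(n-1)$.

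If $\mathcal C$ is the family of all traps of $P$, then every trap of $P^A$ meets $A$. Summing over $\mathcal C$ with (2.1), the probability that (a) holds and (2.4) fails is $O(\ell^4\cdot\ell^{-5})$. This proves the claim.

*Step 2: comparison.* Let $\widetilde\pi$ be the invariant distribution of $\widetilde P$. By (2.2) and telescoping, the matrix $\ell^{-19}\sum_{t<\ell^{19}}\widetilde P^t$ contracts the $\ell^1$ norm of zero-sum vectors by a factor $2/\ell$. Hence $\|vf(\widetilde P)-\widetilde\pi\|_1\le n^{-2}$ for every probability vector $v$.

The walks with kernels $P$ and $\widetilde P$ can be coupled until they hit $S$. Lemma 2.1 therefore gives
$$
\|\rho\|_\infty\le\ell^{42}/n,\qquad\|\widetilde\pi-\rho\|_1\le3\ell^{44}/n,\qquad\widetilde\pi(S)\le4\ell^{44}/n. \tag{2.5}
$$

The measure $g=\sum_{i\in S}\mu(i)P(i,S^c)\,e_i$ has mass $\phi(S)$. Stationarity of $\mu$ gives $\nu=\nu\widetilde P+g$ on $S^c$, while $(\nu\widetilde P)(S)=\phi(S)$. Thus
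$$
\nu\le\nu\widetilde P+g,\qquad\|\nu(I-\widetilde P)\|_1=2\phi(S).
$$
Iterating the inequality and averaging yields $\nu\le\nu f(\widetilde P)+\sum_{s<T}g\widetilde P^s$. Multiply by $\widetilde P$, evaluate on $S$, and use (2.4) to obtain
$$
\phi(S)\le\widetilde\pi(S)+n^{-2}+\tfrac12\phi(S).
$$
Hence $\phi(S)\le9\ell^{44}/n$. Applying (2.2) to $\nu-\widetilde\pi$ gives $\|\nu-\widetilde\pi\|_1\le18\ell^{62}/n$. Together with (2.5), this proves (b).

*Step 3: the traps.* For vertices $i,i'$ of a trap $C$, stationarity gives
$$
\mu(i')\ge P(C)\,\mu(i). \tag{2.6}
$$
So each $\mu(i)$ is within a factor $2$ of $\mu(C)/|C|$. We also have
$$
\tfrac12\epsilon_i\le P(i,S^c)\le P(i,C^c)\le\epsilon_i,\qquad 1-P(C)\le\sum_{i\in C}\epsilon_i\le-\log P(C)\le2(1-P(C)).
$$
These inequalities give the two-sided bound in (c), as well as $\phi(C)\le2\phi(S)$. ∎

The last lemma of this section supplies lower bounds. We will apply it under conditional laws, with $\ell$ and $f$ unchanged.

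**Lemma 2.4.** *Let $J\subseteq U\subseteq[n]$ be deterministic, with $|J|\ge\ell^{64}$ and $T|U|=o(n)$. Consider any law under which the rows of $P$ outside $U$ are independent, and $\mathbf EP_{i,j}=(1+O(|U|/n))/n$ uniformly in $i\notin U$ and $j\in J\cup U^c$. Then $\rho(J)\ge|J|/(2n)$ w.h.p.*

Whenever this conclusion and Proposition 2.3(b) both hold, we have
$$
\nu(J)\ge|J|/(4n). \tag{2.7}
$$

*Proof.* Let $W_t$ be the probability, given $P$, that the walk started from $u$ occupies distinct vertices of $U^c$ at times $0,\dots,t-1$ and is in $J$ at time $t$. Then $(uP^t)(J)\ge W_t$, and $\mathbf EW_t=(1+o(1))|J|/n$ uniformly in $t\le T$.

Expand $W_t^2$ over pairs of paths. Pairs with no common vertex in $U^c$ contribute at most $(\mathbf EW_t)^2$ to its mean. For the other pairs, stop the second path when it first meets the first, and bound the total weight of its continuations by $1$. The stopped path uses no row of the first path. Summing over the meeting time and the meeting vertex gives
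$$
\operatorname{Var}W_t\le\frac{2T^2}n\,\mathbf EW_t=o\big((|J|/n)^2\big).
$$
Now apply Minkowski's and Chebyshev's inequalities to the convex combination of the $W_t$ defined by $f$. ∎

## 3. Proof of Theorem 1.1

Let $t_1<t_2<\cdots$ be the ordered values of $(t_{1,j})_j$, and let $p_1\ge p_2\ge\cdots$ be the corresponding entries of $P$. The finite-dimensional laws of $(t_r)$ converge to those of the arrival times $(\Gamma_r)$ of a unit-rate Poisson process.

We first check that Section 2 applies. With probability bounded away from zero, $1\le t_1<t_2\le2<t_3$. On this event, the two largest weights, taken in random order, are i.i.d., and their logarithms lie in an interval of length $\Delta_n(1,2)=O(b_n)$. Divide this interval into $O(b_n)$ pieces of length at most one. By the Cauchy–Schwarz inequality, both logarithms lie in the same piece with conditional probability $\Omega(1/b_n)$. In that case, $1-\sum_rp_r^2\ge1-p_1\ge1/(1+e)$. Hence $1/\gamma=O(b_n)$.

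Next, the position of the largest entry of a row is uniform and independent of the ranked entries. For $y\in(0,1)$, it follows that
$$
\mathbf E\,\#\{\text{traps }C:\ |C|=k,\ 1-P(C)\le y\}\le\tfrac1k\,\mathbf P(1-p_1\le y)^k. \tag{3.1}
$$
Since $1-p_1\ge\frac12e^{-\Delta_n(t_1,t_2)}$, we have $-\log(1-p_1)=O_{\mathbf P}(b_n)$. Summing (3.1) over $k$ shows that the maximum of $-\log(1-P(C))$ over all traps is also $O_{\mathbf P}(b_n)$. Proposition 2.3 and (2.6) now give
$$
n\|\mu\|_\infty\le\ell^{63}e^{O_{\mathbf P}(b_n)}. \tag{3.2}
$$
This proves the claim for $\pi_P$, because $\pi_P\le\mu$.

Finally, $\pi_{\widehat Q}$ is proportional to $\widehat\mu(i)=\mu(i)(1-P_{i,i})=\phi(\{i\})$. Since $\mathbf E\operatorname{tr}P=1$, w.h.p.
$$
\widehat\mu\le\mu,\qquad\widehat\mu(S^c)\ge1-\|\nu\|_\infty\operatorname{tr}P=1-o(1). \tag{3.3}
$$
The claim for $\pi_{\widehat Q}$ follows. ∎

## 4. Proof of Theorem 1.2

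Assume (R), and write $\beta=\beta_n$ and $L=\log n$. Sections 2 and 3 apply with $b_n=\beta$, and $\log\ell=o(\beta)$. By Proposition 2.3(c), the main task is to compute the flow into a trap.

Define the *cost* of the edge $(i,j)$ to be $-\beta^{-1}\log P_{i,j}$. Let $m_n$ be the mean measure of the collection of costs in one row.

**Lemma 4.1.**

*(a) The probability that $p_1<1/(3L^2)$ decays faster than every power of $n$. Moreover, $-\beta^{-1}\log(1-p_1)\Rightarrow\mathrm{Exp}(1)$.*

*(b) For fixed $K>0$, each moment of the number of edges of cost at most $K$ in a row is bounded in $n$. On $[0,K]$, the measure $m_n$ converges weakly to $m=\delta_0+e^x\,dx$.*

*(c) Let $\zeta=\beta^{-1}\log(9L^2)$. There is $c_0>0$ such that, for large $n$ and all $\eta\in[0,\frac12]$, we have $m_n([0,\zeta+\eta])\ge1+c_0\eta$.*

*Proof.* Let $\mathcal G$ be the event that $t_1\le L^{3/2}$ and that at most $2L^2$ of the $t_r$ are at most $L^2$. Its complement has probability at most $e^{-L^{3/2}}+e^{-L^2/3}$. On $\mathcal G$, condition (R) shows that the entries with $t_r>L^2$ sum to at most $nL^{-\beta/3}p_1\le L^{-\beta/4}p_1$. Hence, on $\mathcal G$,
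$$
p_1\ge\frac1{3L^2},\qquad p_2\le1-p_1\le2L^2p_2+L^{-\beta/4}.
$$
It follows from (R) that the ranked costs converge in finite-dimensional law to $(\log(\Gamma_r/\Gamma_1))_{r\ge1}$. Since $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$, this proves (a).

On $\mathcal G$, an edge of cost at most $K$ has $t_r\le e^{2K}\max\{t_1,1\}$. Given $t_1\le L^{3/2}$, the number of such $r\ge2$ is binomial with mean $O(1+t_1)$. This gives the moment bounds. Consequently, for $x>0$,
$$
m_n([0,x])\to1+(e^x-1)\,\mathbf E\Gamma_1=e^x,
$$
which proves (b).

For $\eta'\in(0,1]$, the event $\{1\le t_1\le2,\ t_2\le e^{\eta'/2}t_1\}$ has probability at least $c_0\eta'$. Therefore
$$
m_n\big([0,\eta'+\beta^{-1}\log(3L^2)]\big)\ge1+c_0\eta'-2\,\mathbf P(\mathcal G^c).
$$
Taking $\eta'=\eta+1/\beta$ gives (c). ∎

Let $\mathcal T$ be the random rooted tree in which, independently for each vertex, the costs of the edges to its children form a Poisson process with intensity $m$ on $[0,\infty)$. The *total cost* of a vertex is the sum of the costs on its path to the root. The least total cost $D_r$ in generation $r$ increases to a limit $D$.

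The edges of cost zero form a critical branching process. The finiteness of $D$ in such critical cases was studied by Bramson [6]; see also [1]. For our intensity $m$, the law of $D$ is explicit.

**Lemma 4.2.** *The variable $D$ has the law of $\operatorname{Ein}(Y)$, where $Y\sim\mathrm{Exp}(1)$. For every $\epsilon>0$, the number of vertices in generation $r$ with total cost at most $D+\epsilon$ tends to infinity a.s.*

*Proof.* On $[0,\infty)$, the distribution functions $F_r$ of $D_r$ satisfy $F_0=1$ and $F_{r+1}=1-\exp(-F_r*m)$. This map is monotone, so the distribution function $F$ of $D$ is its largest fixed point. In terms of $G=-\log(1-F)$, the fixed point equation is
$$
G(x)-1+e^{-G(x)}=\int_0^x\big(1-e^{-G(y)}\big)e^{x-y}\,dy. \tag{4.1}
$$
The function $G=\operatorname{Ein}^{-1}$ solves (4.1). Indeed, it satisfies $(1-e^{-G})G'=G$, so both sides of (4.1) solve $w'=w+1-e^{-G}$ with $w(0)=0$.

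The largest solution is therefore positive on $(0,\infty)$. By (4.1), it is continuous, vanishes at $0$, and is differentiable on $(0,\infty)$ with $(1-e^{-G})G'=G$. Hence $\operatorname{Ein}(G(x))=x$, which proves the first claim.

For the second, fix $x$ and $N$. Consider the event that every sufficiently late generation has at least $N$ vertices of total cost at most $x+\epsilon/2$. It occurs if some vertex of total cost at most $x$ has $N$ zero-cost children whose subtrees each have $D\le\epsilon/2$. Given the first $r$ generations, its probability on $\{D_r\le x\}$ is thus at least
$$
\mathbf P\big(\mathrm{Poisson}(F(\epsilon/2))\ge N\big)>0 .
$$
By Lévy's zero–one law, the event holds a.s. on $\{D\le x\}$. Now let $x$ range over the rationals and $N$ over $\mathbb N$. ∎

To connect $\mathcal T$ with $P$, we explore the digraph backwards. Fix $K\ge2$, and call an edge *cheap* if its cost is at most $K$. By Lemma 4.1(b) and exchangeability, for every fixed $r$,
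$$
\mathbf P(r\text{ given distinct edges are all cheap})=O(n^{-r}). \tag{4.2}
$$
Fix a set $C$ of bounded size, condition on its rows, and declare its vertices *discovered*. To *open* a discovered vertex $v$, reveal the cheap edges $(j,v)$ with $j$ undiscovered, together with their costs. These vertices $j$ become discovered, as children of $v$.

Let $U$ and $\mathcal O$ be the current sets of discovered and opened vertices. The rows outside $U$ are i.i.d., each conditioned to have no cheap edge into $\mathcal O$. By (4.2), this condition has probability $1-O(|\mathcal O|/n)$. Also by (4.2), the costs revealed at the next opening are within total variation distance $O(|U|/n)$ of a Poisson process with intensity $m_n|_{[0,K]}$.

Until $\ell^{66}$ vertices have been discovered, we can therefore couple the exploration, w.h.p., with a forest having this Poisson offspring law. For fixed $R$, the first $R$ generations of this forest converge in law to those of $|C|$ independent copies of $\mathcal T$, pruned at the edges of cost above $K$. Explore $R$ generations breadth first, and let $d(C)$ be the minimum of $K$ and the least total cost in generation $R$.

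**Lemma 4.3.** *Fix $k\in\mathbb N$ and $\epsilon\in(0,1)$. If $K$ and $R$ are large enough, then, with probability at least $1-\epsilon-o(1)$,*
$$
\big|\beta^{-1}\log(n\phi(C))+d(C)\big|\le\epsilon
$$
*for every trap $C$ of length at most $k$, and for $C=\{1\},\dots,\{k\}$.*

*Proof.* We first discard the event that Proposition 2.3 fails or that $n\mu([n])>e^{\beta K/2}$. By (3.2), its probability is small when $K$ is large.

The expected number of sets $C$ in the statement is at most $2k$, and whether a cycle is a trap depends only on its own rows. It thus suffices to show that the exploration from a fixed $C$, conditioned to be a trap in the case of a cycle, has the properties below with probability arbitrarily close to one.

Fix a large integer $s_0$. By Lemma 4.2, if $K$ and $R$ are large, then with probability close to one,
$$
d(C)<K/2,\quad\text{and generation }R\text{ has at least }2^{s_0}\text{ vertices of total cost below }d(C)+\epsilon/2. \tag{4.3}
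$$

*Upper bound on the flow.* By (4.2) and a first moment bound, w.h.p. the cheap edges contain no connected subgraph on at most $k+2R$ vertices with more edges than vertices. Likewise, no such connected subgraph meeting $[k]$ has as many edges as vertices. Hence the only cheap edges into opened vertices are the tree edges and the edges of the trap $C$.

We also claim that, w.h.p., no vertex of generation $R$ is in $S$. A fixed singleton $C$ avoids $S$ w.h.p., so in both cases we need only consider traps disjoint from $C$. Such a trap, and a cheap path from it to its first vertex in $C$, are also present in the resampled kernel $P^C$, which has the original law. In $P^C$, the set of vertices within $R$ cheap steps of a trap has mean size $O(\ell(3L^2)^R)$, because a row has at most $2L^2$ cheap edges on the event $\mathcal G$. By symmetry, this set meets $C$ with probability $o(1)$.

Now start from the inflow formula for $\phi(C)$, and substitute $\mu(v)=\sum_jمu(j)P_{j,v}$ successively at the vertices of generations $1,\dots,R-1$. At each opened vertex, the edges that are not cheap contribute at most $\mu([n])e^{-\beta K}$. At generation $R$, we use Proposition 2.3(b). This gives
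$$
n\phi(C)\le|U|\big(\ell^{63}e^{-\beta d(C)}+n\mu([n])e^{-\beta K}\big)\le e^{-\beta(d(C)-o(1))},
$$
since $|U|$ is tight and $d(C)<K/2$.

*Lower bound on the flow.* We continue the exploration until it contains a set large enough for Lemma 2.4, at a small additional cost. We use stages $s=s_0,\dots,s_1-1$, where $s_1=\lceil64\log_2\ell\rceil$. Stage $s$ starts from $2^s$ unopened vertices, and the first stage starts from those in (4.3).

By Lemma 4.1(c) and Poisson thinning, we can select two independent, disjoint families among the children of each vertex of the coupled forest:

- a $\mathrm{Poisson}(1)$ number of *free* children, with edge costs at most $\zeta$;
- a $\mathrm{Poisson}(c_0s^{-2})$ number of *extra* children, with edge costs at most $\zeta+s^{-2}$.

In stage $s$, open the starting vertices and their free descendants, for $r_s=\lceil8s^2/c_0\rceil$ generations in all. Generation $r$ of a critical Poisson branching process has mean $1$ and variance $r$. The number of vertices opened therefore has mean $r_s2^s$ and variance at most $r_s^32^s$. It is within a factor $2$ of its mean with probability $1-O(r_s2^{-s})$.

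In that case, the number of extra children of these vertices is Poisson with mean at least $2^{s+2}$. Except with probability $O(2^{-s})$, we can choose $2^{s+1}$ of them to start the next stage.

The probability that some stage fails is $O(\sum_{s\ge s_0}s^22^{-s})$. The total added cost is at most
$$
\sum_{s_0\le s<s_1}(s^{-2}+r_s\zeta)\le\frac1{s_0-1}+O\Big(\frac{(\log\log n)^4}{\beta}\Big).
$$
Both quantities are small when $s_0$ is large. Stopping at the first failure, we open at most $\ell^{65}$ vertices and w.h.p. discover fewer than $\ell^{66}$, so the coupling remains valid.

We end with a set $J$ of at least $\ell^{64}$ unopened vertices, each of total cost at most $d(C)+3\epsilon/4$. Given the exploration, the rows outside $U$ are independent, and each is exchangeable in the coordinates outside $\mathcal O$. Each gives mean mass $O(|\mathcal O|/n)$ to $\mathcal O$. Thus Lemma 2.4 applies, and (2.7) provides a vertex $j\in J$ with $\mu(j)\ge1/(4n)$. Stationarity along the tree path from $j$ to $C$ gives
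$$
n\phi(C)\ge\tfrac14e^{-\beta(d(C)+3\epsilon/4)},
$$
which completes the proof. ∎

*Proof of Theorem 1.2.* For a trap $C$, define
$$
H_C=-\beta^{-1}\log(1-P(C)),\qquad V_C=\beta^{-1}\log(n\mu(C)).
$$
By Proposition 2.3, w.h.p. and uniformly over all traps,
$$
V_C=H_C+\beta^{-1}\log(n\phi(C))+o(1)\le H_C+o(1). \tag{4.4}
$$

Fix a cycle of length $k$. With probability $n^{-k}$, each of its edges is the top-ranked edge of its row. Given this, Lemma 4.1(a) shows that it is a trap w.h.p., and that $H_C$ converges in law to the minimum of $k$ independent $\mathrm{Exp}(1)$ variables.

For finitely many disjoint cycles, these events and variables are independent. The explorations from the cycles use other rows, are disjoint w.h.p., and converge to independent forests. There are $(1+o(1))n^k/k$ cycles of length $k$. By the method of factorial moments, the traps of bounded length, marked by $(|C|,H_C,d(C))$, converge to a Poisson process with mass $1/k$ at length $k$ and with independent second and third marks.

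We now apply Lemma 4.3 and (4.4), and let $\epsilon\to0$ and $K,R\to\infty$. The limiting mark $V_C$ at length $k$ has the law of $H-D^{(k)}$. Here $H$ is exponential with rate $k$, and $D^{(k)}$ is an independent minimum of $k$ copies of $D$. By Lemma 4.2, $D^{(k)}$ has the law of $\operatorname{Ein}(Y/k)$. For $x>0$,
$$
\frac1k\,\mathbf P(H-D^{(k)}>x)=\frac{e^{-kx}}k\,\mathbf Ee^{-k\operatorname{Ein}(Y/k)}=\frac{a_k}k\,e^{-kx}.
$$

Long traps do not contribute. By (4.4), $V_C>x$ forces $H_C>x/2$. By (3.1), the expected number of traps of length above $k_0$ with $H_C>x/2$ is at most $\sum_{k>k_0}(e^{-x/2}+o(1))^k$, where the $o(1)$ does not depend on $k$. Hence, above every positive height, the points $(|C|,V_C)$ converge to the Poisson process of Section 1.

Let $C_*$ be the trap with the largest $V_C$. Then $(|C_*|,V_{C_*})\Rightarrow(\kappa,M)$, and the gap to the second largest value has an a.s. positive limit. There are $e^{o(\beta)}$ traps, and $\|\nu\|_\infty\le e^{o(\beta)}/n$. Moreover, (4.4) implies that $P(C_*)\to1$ in probability, so $\mu$ is asymptotically uniform on $C_*$ by (2.6). Thus, w.h.p.,
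$$
\mu(S)=(1+o(1))\,\mu(C_*),\qquad \|\pi_P\|_\infty=\frac{1+o(1)}{|C_*|}\cdot\frac{\mu(C_*)}{1+\mu(C_*)}.
$$
Since $\mu(C_*)=n^{-1}e^{\beta V_{C_*}}$ and $\mathbf P(\lambda M=1)=0$, parts (a) and (b) follow.

Part (c) follows from Lemmas 4.2 and 4.3, applied to singletons. Indeed, $\phi(\{i\})=\mu(i)(1-P_{i,i})$, and $P_{i,i}\to0$ in probability.

For $\pi_{\widehat Q}$, replace $\mu$ by $\widehat\mu$ and use (3.3). A trap of length one has $\widehat\mu(C)=\phi(C)\le\ell^{63}/n$, so it disappears from the limiting process. On every longer trap, $P(C)\mu\le\widehat\mu\le\mu$. The preceding argument therefore applies with $k=1$ omitted. ∎

## 5. Proof of Theorem 1.4

Write $X_{i,j}=Y_{i,j}^{-\beta}$. The variables $Y_i=n\min_jY_{i,j}$ are i.i.d. $\mathrm{Exp}(1)$, and $\pi_Q(i)$ is proportional to $\mu(i)/\sum_jX_{i,j}$. By Lemma 4.1(a), w.h.p. every row sum is within a factor $3L^2$ of its largest term $(Y_i/n)^{-\beta}$. Hence
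$$
\|\pi_Q\|_\infty=n^{o(1)}\,\frac{\max_iw_i}{\sum_iw_i},\qquad w_i=\mu(i)\,(Y_i/L)^\beta. \tag{5.1}
$$

The traps are negligible. The computation behind (2.1), with one row restricted to $\{Y_i>\sqrt L\}$, gives
$$
\mathbf E\,\#\{i\in S:\ Y_i>\sqrt L\}\le4\ell e^{-\sqrt L}=o(1).
$$
By (3.2), it follows that $\sum_{i\in S}w_i\le e^{O_{\mathbf P}(\beta)}L^{-\beta/2}$. W.h.p., this is smaller than any fixed power of $1/n$.

For fixed $x\in(0,1)$, the set $J_x=\{i:Y_i>xL\}$ has size $(1+o(1))n^{1-x}$ w.h.p. Given $J_x$, the remaining rows are independent and have mean $u$. Lemma 2.4 with $U=J=J_x$, together with Proposition 2.3(b), gives w.h.p.
$$
\frac{|J_x|}{4n}\le\nu(J_x)\le\frac{\ell^{63}|J_x|}n. \tag{5.2}
$$

In particular, $\max_iw_i\ge n^{-1+\lambda\log x+o(1)}$. On the other hand, $\max_iY_i=(1+o(1))L$ and $\|\nu\|_\infty\le n^{-1+o(1)}$. Letting $x\uparrow1$, we obtain $\max_iw_i=n^{-1+o(1)}$.

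To estimate the sum, apply (5.2) on a finite grid of values of $x$, and then let the mesh tend to zero. This gives
$$
\frac{\log\sum_iw_i}{\log n}\to\max_{0<x\le1}(\lambda\log x-x)\quad\text{in probability.}
$$
The maximum is attained at $x=\min\{\lambda,1\}$. Substituting both estimates into (5.1) proves the theorem. ∎
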